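\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{A Short Proof of Convergence for\\ Hidden Markov Models with\\ Multiple Observation Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\parindent 0cm
\parskip .3cm
\maketitle

\section*{Abstract}
A finite Markov chain is watched through one of several observation processes, selected at each step from the current information state. Zhao proved that in a positive, anchored model, the information state converges in distribution if its restriction to a certain countable set is irreducible and aperiodic. We give a short proof from first principles: one point can be reached from everywhere in a fixed number of steps with probability bounded below, so Doeblin's argument gives the limit as a geometric series. The proof also yields a geometric rate, and works under a weaker hypothesis which we show to be necessary. We recover Zhao's convergence results and entropy formula for two states, and disprove his conjecture that positivity can be replaced by ergodicity.

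\section{Introduction}
Suppose that several sensors are available for tracking a hidden Markov chain, but only one may be read at a time. The observer keeps the conditional distribution of the hidden state, called the \textit{information state}, and a \textit{policy} selects the next sensor from it. To compare policies by their long-run uncertainty, one first needs the law of the information state to converge.

This is supplied by the main theorem of Zhao's thesis \cite[Theorem 2.24]{zhao}. It treats models in which all hidden transitions have positive probability and each sensor has a reading that identifies a state. In this paper:
\begin{itemize}
\item We prove that theorem in three short steps, without using any limit theorem for Markov chains, and obtain geometric convergence in total variation, uniformly in the initial distribution (Theorem \ref{thm:main});
\item We show that the condition used in the proof is necessary for convergence to a limit independent of the starting point (Proposition \ref{prop:necessary});
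\item We give a nine-state counterexample to the conjectured extension to ergodic underlying chains (Example \ref{eg:counter}); and
\item We derive Zhao's two exceptional cases and his entropy formula in the two-state model by short direct arguments (Section \ref{sec:special}).
\end{itemize}
The proof of the main theorem does not depend on the last three items.

\subsection{Motivation}
The information state moves in an uncountable simplex. The proof in \cite{zhao} deals with this by passing to a countable subset $R$ and then returning, in five stages. The mass outside $R$ is shown to decay (Proposition 2.21 there). An auxiliary finite chain and a tail estimate for hitting times produce a positive recurrent state (Proposition 2.22). The transition operator is shown to have norm one on signed measures (Lemma 2.23). The convergence theorem for countable Markov chains is invoked on $R$. Finally, an approximation argument extends its conclusion to the simplex.

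All five stages can be dropped. From any point, one step has a uniformly positive chance of landing in a fixed finite set of point masses. If the paths from these points to a common target are given \textit{the same length}, then the laws of the chain from all starting points share an atom of fixed size at a fixed time. Removing that atom repeatedly constructs the limit, shows that it is discrete and bounds the error, all in one calculation.

\subsection{Past Work}
For a single observation process, the study of the limiting information state goes back to Blackwell \cite{blackwell}. Kaijser \cite{kaijser75} gave a sufficient condition for convergence, Kochman and Reeds \cite{kochman} simplified his proof and weakened the condition, and Chigansky and van Handel \cite{chigansky} characterised unique ergodicity. These results do not allow a choice of sensor. In particular, the proof in \cite{kochman} rests on equicontinuity, whereas every non-constant policy is discontinuous.

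Choosing sensors so as to minimise entropy was studied by Rezaeian, Vo and Evans \cite{rezaeian} and by Zhao \cite{zhao}. Zhao's proof is the only earlier proof of his theorem that we know. We keep its starting point, the one-step bound (\ref{eqn:anchor}). His Proposition 2.22 also contains a uniform bound on the chance of reaching one point mass, but for starting points in $R$ that are reachable from it, and after a number of steps that varies with the starting point.

Our tools are classical. Padding paths with loops is the usual way to exploit aperiodicity. The passage from a common atom to geometric convergence is Doeblin's argument \cite{doeblin}, \cite[Chapter 16]{meyn}, and the series for the limit is the regenerative representation found, for example, in Hobert and Robert \cite{hobert}. We prove what we use of these. Our contribution to the main theorem is to see that they apply directly on the whole simplex.

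Observations that identify a state appear as the unambiguous symbols of Han and Marcus \cite{han}, where they give a series for the entropy rate, and in revealing decision processes \cite{belly,asadi}. Chatterjee, Lurie, Saona and Ziliotto \cite{chatterjee} use an approximate Doeblin condition on information states to study the values of hidden stochastic games. Finally, our counterexample borrows the idea of hiding a state behind observed permutations from \cite{kaijser75} and \cite[Section 6]{kochman}. Kesten showed that the information state of a single observation process can be periodic; see \cite[Section 11]{kaijser09}. What we add is a policy that avoids every identifying observation.

\section{Analytic Results}
\subsection{Definitions}
We use the model and terminology of \cite{zhao}. Write $\cP(E)$ for the probability measures on $E$ and $\delta(x)$ for the point mass at $x$. Distributions on finite sets are row vectors.

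\begin{definition}
A \textbf{Hidden Markov Model} has finite sets $S$, $V$ and $O$ of states, observations and observation processes, a stochastic $S\times S$ matrix $T$, and a stochastic $S\times V$ matrix $M^{(i)}$ for each $i\in O$. At time $t$ the state is $X_t$, process $I_t$ is used, and $Y_t$ is observed. Given the history up to time $t$, with $X_t=x'$ and $I_{t+1}=i$, the pair $(X_{t+1},Y_{t+1})$ equals $(x,y)$ with probability $T_{x',x}M^{(i)}_{x,y}$.

The \textbf{Information State} $Z_t\in\cP(S)$ is the conditional distribution of $X_t$ given $Y_0,\ldots,Y_t$. We fix $I_0$ and a Borel function $g:\cP(S)\to O$, the \textbf{Policy}, and set $I_{t+1}=g(Z_t)$ and $A_i=g^{-1}\{i\}$.
\end{definition}

\begin{definition}
The model is \textbf{Positive} if all entries of $T$ are positive. It is \textbf{Anchored} if $T$ is ergodic (irreducible and aperiodic) and each $M^{(i)}$ has a column $y_i$ with exactly one nonzero entry, say in row $x_i$. We call the points $e_i=\delta(x_i)\in\cP(S)$ the \textbf{Anchors}.
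\end{definition}

\begin{definition}
For $z\in\cP(S)$, put $\alpha_{i,y}(z)=(zTM^{(i)})_y$, and when this is positive, define $r_{i,y}(z)\in\cP(S)$ by
\[r_{i,y}(z)_x=(zT)_xM^{(i)}_{x,y}\big/\alpha_{i,y}(z).\]
The \textbf{Information Chain} is the Markov chain on $\cP(S)$ with kernel
\[Q(z,\cdot)=\sum_{y\in V}\alpha_{g(z),y}(z)\,\delta\big(r_{g(z),y}(z)\big),\]
where terms of weight zero are omitted. Its law at time $t$ from the initial law $\mu$ is $\mu Q^t$. We abbreviate $Q^t(z,\{z'\})$ to $Q^t(z,z')$.
\end{definition}

\begin{definition}
Let $R$ be the smallest set that contains each $\delta(x)$, $x\in S$, and contains $r_{i,y}(z)$ whenever $z\in R$ and $\alpha_{i,y}(z)>0$. The \textbf{Restricted Chain}, written $F|_R$ in \cite{zhao}, is the information chain on $R$.
\end{definition}

One may instead allow only $i=g(z)$ in this definition, as Zhao does in his special case. Our proof covers both versions, since it needs only that $R$ is countable, contains the anchors, and cannot be left by the chain.

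\begin{definition}
The anchors \textbf{Meet} if there are a point $o\in\cP(S)$ and a time $K\ge0$ such that $Q^K(e_i,o)>0$ for all $i\in O$. Any such $o$ lies in $R$.
\end{definition}

\subsection{Convergence}
We first record what Bayes' rule says about a single step.

\begin{lemma}
The process $(Z_t)$ is a Markov chain with kernel $Q$. In a positive, anchored model, for every $z\in\cP(S)$,
\begin{equation}\label{eqn:anchor}
Q\big(z,e_{g(z)}\big)\ge\epsilon:=\min_{i\in O,\;x\in S}T_{x,x_i}M^{(i)}_{x_i,y_i}>0.
\end{equation}
\end{lemma}
\begin{proof}
With $i=g(Z_t)$, we have
\[\P\big(X_{t+1}=x,\,Y_{t+1}=y\,\big|\,Y_0,\ldots,Y_t\big)=(Z_tT)_xM^{(i)}_{x,y}.\]
Summing over $x$ shows that $y$ is observed with conditional probability $\alpha_{i,y}(Z_t)$, and dividing shows that then $Z_{t+1}=r_{i,y}(Z_t)$. For $y=y_i$, only $x=x_i$ contributes, so $\alpha_{i,y_i}(z)=(zT)_{x_i}M^{(i)}_{x_i,y_i}\ge\epsilon$ and $r_{i,y_i}(z)=e_i$.
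\end{proof}

\begin{theorem}\label{thm:main}
In a positive, anchored model, suppose that the restricted chain is irreducible and aperiodic, or merely that the anchors meet. Then there are an invariant measure $\mu_\infty\in\cP(R)$, an integer $N\ge1$ and a number $\eta\in(0,1]$ such that
\begin{equation}\label{eqn:rate}
\big|\mu Q^t(B)-\mu_\infty(B)\big|\le(1-\eta)^{\lfloor t/N\rfloor}
\end{equation}
for all $\mu\in\cP(\cP(S))$, all Borel $B\subseteq\cP(S)$ and all $t\ge0$. In particular, $Z_t$ converges in distribution to the discrete measure $\mu_\infty$, whatever its initial law.
\end{theorem}
\begin{proof}
\textit{Step 1: irreducibility and aperiodicity make the anchors meet.} Fix $o\in R$. The set $\{d\ge0:Q^d(o,o)>0\}$ contains $0$, is closed under addition and has greatest common divisor $1$. Writing $1$ as an integer combination of its elements and separating the terms by sign, we see that it contains two consecutive integers $d$ and $d+1$. Choose a path of positive probability from each $e_i$ to $o$, of length $\ell_i$, and let $\ell=\max_i\ell_i$. Append $\ell_i$ loops of length $d$ and $\ell-\ell_i$ loops of length $d+1$. Every path now has length $K=\ell(d+1)$.

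\textit{Step 2: a common atom.} Put $N=K+1$ and $\eta=\epsilon\min_iQ^K(e_i,o)>0$. By (\ref{eqn:anchor}), for every $z\in\cP(S)$,
\[Q^N(z,o)\ge Q\big(z,e_{g(z)}\big)\,Q^K\big(e_{g(z)},o\big)\ge\eta.\]
Hence $G(z,\cdot)=Q^N(z,\cdot)-\eta\,\delta(o)$ is a non-negative kernel of mass $1-\eta$, and every probability measure $\mu$ satisfies
\begin{equation}\label{eqn:split}
\mu Q^N=\eta\,\delta(o)+\mu G.
\end{equation}

\textit{Step 3: a geometric series.} Define
\[\mu_\infty=\eta\sum_{j\ge0}\delta(o)G^j.\]
This has mass $\eta\sum_j(1-\eta)^j=1$, and is carried by $R$ since $o\in R$ and $G\le Q^N$. By (\ref{eqn:split}), $\mu_\infty Q^N=\eta\,\delta(o)+\mu_\infty G=\mu_\infty$. Subtracting this from (\ref{eqn:split}) and iterating gives
\[\mu Q^{kN}-\mu_\infty=\mu G^k-\mu_\infty G^k.\]
Both measures on the right are non-negative with mass $(1-\eta)^k$, which proves (\ref{eqn:rate}) for $t=kN$. For $t=kN+s$ with $0\le s<N$, replace $\mu$ by $\mu Q^s$. Lastly, $\mu_\infty Q=\mu_\infty Q^{kN+1}\to\mu_\infty$ as $k\to\infty$, so $\mu_\infty$ is invariant.
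\end{proof}

This completes the proof of Zhao's theorem. We now examine the hypotheses, beginning with the meeting condition.

\begin{proposition}\label{prop:necessary}
In a positive, anchored model, if the laws $Q^t(e_i,\cdot)$ converge weakly to the same limit $\nu$ for all $i\in O$, then the anchors meet.
\end{proposition}
\begin{proof}
Let $D_k$ be the finite set of points reachable from an anchor in fewer than $k$ steps. By (\ref{eqn:anchor}), the chance that $k$ consecutive steps all miss the anchors is at most $(1-\epsilon)^k$, so $Q^t(e_i,D_k)\ge1-(1-\epsilon)^k$ for $t\ge k$. Since $D_1$ is closed, $\nu(D_1)\ge\epsilon$, so $\nu$ has an atom $o$. Choose $k$ with $(1-\epsilon)^k<\nu\{o\}$, and an open set $U\ni o$ containing no other point of $D_k$. Weak convergence gives $\liminf_tQ^t(e_i,U)\ge\nu\{o\}$, and hence
\[\liminf_{t\to\infty}Q^t(e_i,o)\ge\nu\{o\}-(1-\epsilon)^k>0\]
for each of the finitely many $i$.
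\end{proof}

Zhao conjectured that his theorem remains true when $T$ is only ergodic \cite[Conjecture 2.25]{zhao}. Positivity entered our proof only through (\ref{eqn:anchor}), and without it a policy may avoid the anchors forever.

\begin{example}\label{eg:counter}
Let $S=(\Z/3\Z)^2$. From $(u,v)$, the hidden chain moves to $(u',u'-v)$, where $u'=u+\sigma$ and $\sigma=\pm1$ is an independent fair sign. Two steps add $(\sigma_1+\sigma_2,\sigma_2)$ to the state, so four steps add
\[\big((\sigma_1+\sigma_3)+(\sigma_2+\sigma_4),\;\sigma_2+\sigma_4\big).\]
A sum of two signs takes every value modulo $3$. Thus all entries of $T^4$ are positive, and $T$ is ergodic.

For $i\in\Z/3\Z$, observation process $i$ always reports $u$, and also reports $v$ when $u=i$. The model is anchored. A known state and the next value of $u$ determine the next state, so $R$ consists of the nine point masses. Under any policy, the restricted chain is therefore a copy of $T$, and is irreducible and aperiodic.

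Let $g(z)$ be the most likely value of $u$ under $z$, with ties broken in a fixed order. Start with $u=0$, with $v$ distributed as $(\frac12,\frac13,\frac16)$, and with $I_0=1$. The policy always selects the current value of $u$, which then changes, so $v$ is never reported. The observed signs are independent of the initial $v$. Each step therefore permutes the three conditional probabilities of $v$ by the map $v\mapsto u'-v$, which is a transposition. So $Z_t$ lies in one finite set at even times and in a disjoint finite set at odd times, and does not converge in distribution.
\end{example}

\subsection{Special Case}\label{sec:special}
The two-state model of \cite[Section 2.3]{zhao} has $S=V=O=\{0,1\}$ and
\[T=\begin{bmatrix}a&1-a\\1-b&b\end{bmatrix},\quad
M^{(0)}=\begin{bmatrix}1&0\\p&1-p\end{bmatrix},\quad
M^{(1)}=\begin{bmatrix}1-q&q\\0&1\end{bmatrix},\]
where $a,b,p,q\in(0,1)$. Identify a distribution with its mass $z\in[0,1]$ at state $0$. The anchors are then $e_0=0$ and $e_1=1$, so we may regard $g$ as a map from $[0,1]$ to itself and iterate it. With $w(z)=az+(1-b)(1-z)\in(0,1)$, put
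\[\alpha_0=w+p(1-w),\quad r_0=\frac{w}{\alpha_0},\qquad
\alpha_1=qw+1-w,\quad r_1=\frac{qw}{\alpha_1}.\]
Writing $\alpha(z)=\alpha_{g(z)}(z)$ and $r(z)=r_{g(z)}(z)$, we have
\begin{equation}\label{eqn:special}
Q(z,\cdot)=\big(1-\alpha(z)\big)\,\delta\big(g(z)\big)+\alpha(z)\,\delta\big(r(z)\big),\qquad0<\alpha(z)\le1-\epsilon.
\end{equation}
In this notation, Zhao's exceptional cases are:
\begin{itemize}
\item Case 1: $g(r^k(i))=i$ for all $i\in\{0,1\}$ and $k\ge0$;
\item Case 2: $g(r^k(i))\equiv i+k+1\pmod2$ for all $i\in\{0,1\}$ and $k\ge0$.
\end{itemize}
The meeting condition finds both at once, with no classification of recurrent classes or periods.

\begin{proposition}
The anchors meet if and only if neither Case 1 nor Case 2 holds. Hence the conclusion of Theorem \ref{thm:main} holds outside these two cases.
\end{proposition}
\begin{proof}
Consider the condition
\begin{equation}\label{eqn:cases}
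g(0)\ne g(1),\qquad g(r^k(i))=g^{k+1}(i)\quad\text{for all }i\in\{0,1\},\ k\ge0.
\end{equation}
This is Case 1 if $g$ fixes $0$ and $1$, and Case 2 if it exchanges them.

By (\ref{eqn:special}), both $g(r^k(i))$ and $g^{k+1}(i)$ can be reached from $i$ in exactly $k+1$ steps. If the anchors do not meet, the sets $\{g(r^k(i)),g^{k+1}(i)\}$ for $i=0,1$ are disjoint nonempty subsets of $\{0,1\}$. They are thus distinct singletons, which gives (\ref{eqn:cases}).

Conversely, assume (\ref{eqn:cases}). Every point $z$ reachable from an anchor has the form $r^k(j)$ with $j\in\{0,1\}$, so $g(r(z))=g(g(z))$. Starting from $Z_0=i$, induction now gives $g(Z_t)=g^{t+1}(i)$. These values differ for $i=0$ and $i=1$, so the anchors do not meet.
\end{proof}

A \textbf{Threshold Policy} is one for which $A_0$ and $A_1$ are intervals. The next two results are Propositions 2.33 and 2.34 of \cite{zhao}.

\begin{proposition}
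No threshold policy falls under Case 1.
\end{proposition}
\begin{proof}
The map $w$ is affine with slope $a+b-1\in(-1,1)$; let $z_*\in(0,1)$ be its fixed point. Note that $r_1<w<r_0$. In Case 1, the points $z_k=r^k(0)$ lie in $A_0$, so $z_{k+1}=r_0(z_k)$. If none of them exceeded $z_*$, we would have
\[0\le z_*-z_{k+1}\le z_*-w(z_k)\le|a+b-1|\,(z_*-z_k).\]
Then $z_k\to z_*$, and continuity gives $r_0(z_*)=z_*=w(z_*)$, which is false. So $A_0$ contains $0$ and a point above $z_*$. Symmetrically, $A_1$ contains $1$ and a point below $z_*$. If both were intervals, both would contain $z_*$.
\end{proof}

Let $H(z)=-z\log z-(1-z)\log(1-z)$, with $H(0)=H(1)=0$. For $i\in\{0,1\}$, define
\begin{gather*}
c^{(i)}_k=\prod_{j=0}^{k-1}\alpha\big(r^j(i)\big),\qquad
\nu_i=\sum_{k\ge0}c^{(i)}_k\,\delta\big(r^k(i)\big),\\
J_i=\nu_i\big([0,1]\big),\qquad H_i=\int H\,d\nu_i,\qquad C_i=\int_{A_{1-i}}(1-\alpha)\,d\nu_i.
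\end{gather*}
These are finite because $c^{(i)}_k\le(1-\epsilon)^k$.

\begin{proposition}
Outside Cases 1 and 2,
\[\mu_\infty=\frac{C_1\nu_0+C_0\nu_1}{C_1J_0+C_0J_1}\qquad\text{and}\qquad
\lim_{t\to\infty}\E\big[H(Z_t)\big]=\frac{C_1H_0+C_0H_1}{C_1J_0+C_0J_1}.\]
\end{proposition}
\begin{proof}
We use Zhao's balance of mass, written for measures so that the points $r^k(i)$ need not be distinct. Let $L(z,\cdot)=\alpha(z)\delta(r(z))$ and $\beta_i=\int_{A_i}(1-\alpha)\,d\mu_\infty$. By (\ref{eqn:special}), invariance reads
\[\mu_\infty=\beta_0\delta(0)+\beta_1\delta(1)+\mu_\infty L.\]
Since $L$ has mass at most $1-\epsilon$, iteration gives $\mu_\infty=\beta_0\nu_0+\beta_1\nu_1$. Also $\int(1-\alpha)\,d\nu_0=\sum_k\big(c^{(0)}_k-c^{(0)}_{k+1}\big)=1$. The definition of $\beta_0$ now gives $\beta_0=\beta_0(1-C_0)+\beta_1C_1$, that is, $\beta_0C_0=\beta_1C_1$. Only in Case 1 do $C_0$ and $C_1$ both vanish, so $(\beta_0,\beta_1)$ is proportional to $(C_1,C_0)$. Normalising gives the first formula. The second follows from (\ref{eqn:rate}), as $H$ is bounded.
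\end{proof}

\section{Conclusion and Future Work}
In a positive, anchored model, the information state has a limiting distribution independent of its starting point exactly when the anchors meet. Sufficiency takes only Bayes' rule and a geometric series, and it contains Zhao's theorem together with a rate of convergence.

Three questions are not addressed here:
\begin{itemize}
\item Our constants $N$ and $\eta$ depend on the policy. For which classes of policies can they be chosen uniformly?
\item When $T$ is only ergodic, which policies give convergence?
\item Is a threshold policy always optimal in the special case, as the computations in \cite{zhao} suggest?
\end{itemize}

\end{document}
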